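# On Maximizing Modularity in Graphs with a Forbidden Induced Subgraph

Claude

*Autonomous unpublished manuscript*

**Abstract** Finding a clustering of maximum modularity is strongly $\mathcal{NP}$-hard. We determine how hard the problem is on $H$-free graphs, for every graph $H$, and find exactly four levels. It is polynomial if $H$ is a proper induced subgraph of the path $P_4$. For $H=P_4$ it is strongly $\mathcal{NP}$-hard but has an approximation scheme. For the remaining induced subgraphs of $P_4+sP_1$ it has an additive approximation scheme but no multiplicative one, unless $\mathcal P=\mathcal{NP}$. For all other $H$, some constant additive error is already $\mathcal{NP}$-hard to achieve. In particular, maximizing modularity is hard on graphs of clique-width two and on interval graphs. We also identify a minimal hereditary class on which the problem is hard, and give a dichotomy for the restriction to two clusters.

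## 1 Introduction

Modularity, proposed by Newman and Girvan [2], is among the most widely used objectives for partitioning a network into communities. Brandes et al. [1] proved that maximizing it is strongly $\mathcal{NP}$-hard, with or without a restriction to two clusters. DasGupta and Desai [3] excluded an approximation scheme for complements of cubic graphs, and Dinh, Li and Thai [4] excluded every positive approximation factor when weights or parallel edges are allowed. The latter authors also conjectured that some constant additive error is $\mathcal{NP}$-hard to achieve. Semidefinite programming gives additive errors of $0.4672$ [4], $0.42084$ [5] and, most recently, $0.3790$ [6]. Exact polynomial algorithms are known for trees [7] and for bounded treewidth, although the problem is W[1]-hard in this parameter [8]. These algorithms rely on sparsity. We know of no result that decides whether simple structure also helps in dense graphs, for example in graphs of bounded clique-width.

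We strengthen the theorem of Brandes et al. to a complete classification for the classes defined by one forbidden induced subgraph $H$. In the following table, "scheme" means polynomial time for every fixed $\varepsilon>0$, and "hard" means $\mathcal{NP}$-hard, in the last two columns for an absolute constant $\varepsilon>0$.

| Forbidden graph $H$ | exact | factor $1-\varepsilon$ | additive error $\varepsilon$ |
|---|---|---|---|
| proper induced subgraph of $P_4$ | polynomial | polynomial | polynomial |
| $P_4$ | hard | scheme | scheme |
| any other induced subgraph of some $P_4+sP_1$ | hard | hard | scheme |
| all remaining graphs | hard | hard | hard |

Hardness in the second row holds for the join of a clique with a disjoint union of cliques. These graphs have clique-width at most two, so the algorithm for bounded treewidth has no analogue for clique-width unless $\mathcal P=\mathcal{NP}$. The restriction is best possible, in the sense that the problem is polynomial on every smaller hereditary class. For the last row we prove the additive hardness conjectured in [4] within three restricted classes, namely bipartite, split and claw-free graphs. No assumption beyond $\mathcal P\ne\mathcal{NP}$ is needed to separate the rows. The graphs $P_4+sP_1$ are known to mark the limit of tractability for other problems as well, see for example [9].

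Sections 2 and 3 fix notation and collect elementary facts. We prove $\mathcal{NP}$-completeness on cographs in Sect. 4 and hardness of approximation in Sect. 5. The matching algorithms follow in Sect. 6. Section 7 assembles the classification and treats two clusters, and Sect. 8 concludes. The proofs of the lemmas are in the appendices.

## 2 Preliminaries

Graphs $G=(V,E)$ whose modularity we consider are simple and unweighted, with $n$ nodes and $m\ge1$ edges. Parallel edges occur only in intermediate steps of reductions. For $C\subseteq V$, let $e(C)$ be the number of edges inside $C$ and let $\operatorname{vol}(C)=\sum_{v\in C}\deg(v)$. A *clustering* $\mathcal C$ is a partition of $V$ into non-empty *clusters*, and $\bar m(\mathcal C)$ counts the edges between different clusters. A node set is *split* if it meets more than one cluster.

### 2.1 Modularity and Its Approximation

The modularity of $\mathcal C$ is

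$$q(\mathcal C)=\sum_{C\in\mathcal C}\left[\frac{e(C)}{m}-\frac{\operatorname{vol}(C)^2}{4m^2}\right]. \tag{1}$$

Equivalently, $q(\mathcal C)=1-\operatorname{cost}(\mathcal C)/m$, where

$$\operatorname{cost}(\mathcal C)=\bar m(\mathcal C)+\frac1{4m}\sum_{C\in\mathcal C}\operatorname{vol}(C)^2 . \tag{2}$$

We write $q^*(G)$ for the maximum modularity and $q_k(G)$ for the maximum over clusterings with at most $k$ clusters. Isolated nodes affect neither value, and we always delete them.

**Problem 1 (MODULARITY)** *For a graph $G$ and a rational $K$, decide whether $q^*(G)\ge K$. In $k$-MODULARITY, decide whether $q_k(G)\ge K$.*

An *approximation scheme* finds, for each fixed $\varepsilon>0$ and in polynomial time, a clustering of modularity at least $(1-\varepsilon)q^*(G)$. An *additive approximation scheme* guarantees $q^*(G)-\varepsilon$ instead. Since $0\le q^*(G)\le1$, the first guarantee implies the second.

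### 2.2 Graph Classes

We write $P_j$, $C_j$ and $K_j$ for the path, cycle and clique on $j$ nodes, $G+G'$ for disjoint union, and $sG$ for $s$ disjoint copies of $G$. The *claw* is $K_{1,3}$. A graph is *$H$-free* if no induced subgraph is isomorphic to $H$. A class is *hereditary* if it is closed under deleting nodes.

The $P_4$-free graphs are called *cographs*. They are the graphs built from single nodes by disjoint unions and joins, and such a construction can be found in linear time [10]. In a *split graph* the nodes can be partitioned into a clique and an independent set. Split graphs have no induced $C_4$, $C_5$ or $2P_2$.

A *core-satellite graph* is the join of a possibly empty clique, the *core*, with a disjoint union of cliques, the *satellites*. The satellites may differ in size; Estrada and Benzi [11] call such graphs generalized core-satellite graphs. They form a hereditary class, and each of them is both a cograph and an interval graph.

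## 3 Basic Observations

We start with two known facts.

**Lemma 1 ([1]).** *Every cluster of a clustering with maximum modularity induces a connected subgraph.*

**Lemma 2 ([3, Lemma 2.1]).** *For all $k\ge1$ we have $q_k(G)\ge(1-1/k)\,q^*(G)$.*

The next three lemmas describe the effect of local changes. They follow from standard exchange arguments, given in Appendix A. Estimates such as Lemma 5 appear in [12].

**Lemma 3.** *If two nodes have the same closed neighborhood and this neighborhood is a clique, then they share a cluster in every clustering with maximum modularity.*

**Lemma 4.** *Suppose that a non-empty set $Y$ is moved into a cluster disjoint from $Y$, and let $C'$ be the enlarged cluster. Then the second term of (2) grows by less than $\operatorname{vol}(C')\operatorname{vol}(Y)/(2m)$. In particular, moving a node of degree one into the cluster of its neighbor strictly increases modularity.*

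**Lemma 5.** *Adding $r$ edges to a graph with $m$ edges changes the modularity of any fixed clustering by at most $5r/m$.*

These facts settle the first row of the table. A proper induced subgraph of $P_4$ is an induced subgraph of $P_3$ or of $P_2+P_1$. A $P_3$-free graph is a disjoint union of cliques, and by Lemmas 1 and 3 its components form the optimum clustering. A $(P_2+P_1)$-free graph is complete multipartite. Such graphs have $q^*(G)=0$ (see [13]), so a single cluster is optimal.

**Corollary 1.** *If $H$ is a proper induced subgraph of $P_4$, then a clustering of maximum modularity of an $H$-free graph can be found in polynomial time.*

## 4 $\mathcal{NP}$-Completeness on Cographs

Like Brandes et al., we reduce from the following problem, which is $\mathcal{NP}$-complete even when its input is written in unary [14].

**Problem 2 (3-PARTITION)** *The input is a list $A$ of integers $a_1,\dots,a_{3k}$ with sum $kb$, each strictly between $b/4$ and $b/2$. Decide whether $A$ can be divided into $k$ triples of sum $b$.*

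The reduction in [1] represents triples by cliques and numbers by single nodes, and encodes the numbers in the edges between the two. In a core-satellite graph all such edges are present, so only the sizes of the cliques can carry information. We therefore represent triples by single core nodes and numbers by satellites.

First we center and pad the instance. Put $x_i=5(3a_i-b)$ for $i\le 3k$, and

$$X=\max\{10,\,k,\,|x_1|,\dots,|x_{3k}|\},\qquad p=2X^4,\qquad N=p^4 .$$

Append $N-k$ copies of the three numbers $1,1,-2$. The resulting list $x_1,\dots,x_{3N}$ has sum zero. Its residues modulo 5 lie in $\{0,1,3\}$, and the only triples of these residues with sum $0$ modulo 5 are $(0,0,0)$ and $(1,1,3)$. So a zero-sum triple never mixes original and appended numbers. Hence the list can be divided into zero-sum triples if and only if $A$ is a yes-instance.

Let $G(A)$ have a core of $N$ nodes and $3N$ satellites of sizes $p+x_1,\dots,p+x_{3N}$. Its size is polynomial in the unary size of $A$. Let $f_i=(p+x_i)(p+x_i-1)$ be twice the number of edges in the $i$th satellite, and put

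$$\bar f=\frac1N\sum_{i=1}^{3N}f_i,\qquad W=(6p+1)N+\bar f-1 .$$

Then $n=(3p+1)N$ and $2m=NW$.

By Lemma 3, an optimum clustering splits no satellite. Consider a cluster $C$ that consists of $h$ core nodes and the satellites with indices in a set $I$. We compare it with a proportional share of the graph by setting

$$\delta=\sum_{i\in I}(p+x_i)-3ph,\qquad \varphi=\sum_{i\in I}f_i-\bar fh ,$$

and we define its *penalty* as

$$\pi(C)=(h-1)\big((\bar f-1)h+2\varphi\big)+\frac{(N\delta+\varphi)^2}{W}. \tag{3}$$

**Lemma 6.** *If a clustering $\mathcal C$ of $G(A)$ splits no satellite, then*
$$2mN\,q(\mathcal C)=N(N-1)(\bar f-1)-\sum_{C\in\mathcal C}\pi(C).$$

Call $C$ *perfect* if $h=1$ and $\delta=0$. The parameters are chosen so that a single imperfect cluster has a larger penalty than $N$ perfect ones together.

**Lemma 7.** *A perfect cluster contains exactly three satellites, their numbers $x_i$ sum to zero, and $0\le\pi(C)\le 3/(4N)$. Every other cluster that splits no satellite has $\pi(C)\ge1$.*

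Both lemmas are proved in Appendix A. They yield our first main result.

**Theorem 3.** *MODULARITY is strongly $\mathcal{NP}$-complete on core-satellite graphs, and hence on cographs and on interval graphs.*

*Proof* A clustering is a certificate, so the problem is in $\mathcal{NP}$. We map $A$ to the graph $G(A)$ and the threshold

$$K(A)=\frac{N(N-1)(\bar f-1)-3/4}{2mN}.$$

If $A$ is a yes-instance, divide the padded list into zero-sum triples and give each triple of satellites its own core node. All $N$ clusters are perfect, so the modularity is at least $K(A)$ by Lemmas 6 and 7.

Conversely, let $q^*(G(A))\ge K(A)$. An optimum clustering splits no satellite, and by Lemma 6 its penalties sum to at most $3/4$. By Lemma 7 all its clusters are perfect. They divide the padded list into zero-sum triples, so $A$ is a yes-instance. $\square$

### 4.1 Special Case: Smaller Hereditary Classes

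Unless $\mathcal P=\mathcal{NP}$, Theorem 3 cannot be strengthened by excluding even one core-satellite graph as an induced subgraph.

**Theorem 4.** *MODULARITY is solvable in polynomial time on every proper hereditary subclass of the core-satellite graphs.*

*Proof* Let $\Theta_t$ have a core of size $t$ and $t$ satellites of size $t$. Every core-satellite graph is an induced subgraph of some $\Theta_t$, so the subclass excludes $\Theta_t$ for some constant $t$. Given $G$ in the subclass, take its universal nodes as the core. Then the core has fewer than $t$ nodes, or fewer than $t$ satellites have size at least $t$. By Lemma 3 we only need to consider clusterings that split no satellite.

Suppose that the core has fewer than $t$ nodes. We try all partitions of the core. By Lemma 1, every satellite either joins one of the parts or forms a cluster by itself. We process the satellites one at a time. For every vector of volumes of the clusters that meet the core, we store the least cost charged so far. A satellite is charged for its inter-cluster edges and, if it stays alone, for its own term $\operatorname{vol}^2/(4m)$. The rest of (2) is determined by the partition of the core and the final vector. There are at most $(2m+1)^t$ vectors.

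In the other case, regard core nodes and satellites as items. Core nodes form one type, and satellites of equal size form one type, so there are at most $2t$ types. The contribution $g(z)$ of a cluster to (1) depends only on the vector $z$ that counts its items of each type. The best value for a collection $z$ of items satisfies $Q(0)=0$ and
$$Q(z)=\max_{0\ne z'\le z}\big(g(z')+Q(z-z')\big),$$
where $z'$ ranges over non-negative integer vectors. This recurrence has at most $(n+1)^{2t}$ states. $\square$

## 5 Hardness of Approximation

For a loopless multigraph $F$, let $\operatorname{uc}(F)$ be the least number of edges left uncut by a bipartition of its nodes. Berman and Karpinski [15] showed that the following gap version of MAX CUT is $\mathcal{NP}$-hard for some rational constant $0<\gamma\le1$.

**Problem 5 (GAP CUT)** *The input is a multigraph $F$ with $\ell$ edges and maximum degree at most 3, and an integer $0\le c\le\ell$. Distinguish $\operatorname{uc}(F)\le c$ from $\operatorname{uc}(F)\ge c+\gamma\ell$.*

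We may assume that $F$ has no isolated nodes, so it has at most $2\ell$ nodes, and that $\ell$ exceeds any given constant.

### 5.1 Graphs without Three Independent Nodes

We use complements of cubic graphs, an idea of DasGupta and Desai [3], who reduce from independent sets. We need the cubic graph to be triangle-free, and we analyze it through its cuts.

Take two copies of $F$ and join the two copies of each node $v$ by $3-\deg(v)$ parallel edges. In the resulting cubic multigraph, replace every edge $uv$ by a new copy of $K_{3,3}$ from which one edge $ab$ is deleted, together with the edges $ua$ and $bv$. This gives at most $40\ell$ nodes. Add disjoint copies of $K_{3,3}$ until the number $n$ of nodes is at least $40\ell/\gamma$. Then $n\le46\ell/\gamma$. The final graph $F'$ is simple, cubic and triangle-free, so its complement $G$ is $3P_1$-free.

**Lemma 8.** *We have $\operatorname{uc}(F')=2\operatorname{uc}(F)$, and this value is attained by a bipartition into equal halves.*

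**Lemma 9.** *A bipartition into equal halves that leaves $un$ edges of $F'$ uncut has modularity $(1-2u)/(n-4)$ in $G$. If $\operatorname{uc}(F')\ge\tau n$ with $0\le\tau\le1/2$, then $(n-4)\,q^*(G)\le1-2\tau+\frac43\tau^2$.*

The second statement says that unequal or additional clusters gain only a second-order term. Both proofs are in Appendix B.

**Theorem 6.** *There is a constant $\varepsilon_1>0$ such that, given a $3P_1$-free graph $G$ and $K>0$, it is $\mathcal{NP}$-hard to distinguish $q_2(G)\ge K$ from $q^*(G)\le(1-\varepsilon_1)K$.*

*Proof* Put $K=(1-4c/n)/(n-4)>0$. If $\operatorname{uc}(F)\le c$, then $q_2(G)\ge K$ by Lemmas 8 and 9. If $\operatorname{uc}(F)\ge c+\gamma\ell$, apply Lemma 9 with $\tau=2(c+\gamma\ell)/n$. Since $\tau\le4\ell/n\le\gamma/10$, we have $\frac43\tau^2\le\gamma\ell/n$. Therefore
$$(n-4)\,q^*(G)\le1-\frac{4c}n-\frac{3\gamma\ell}n\le(n-4)K-\frac{3\gamma^2}{46}.$$
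As $(n-4)K\le1$, we can take $\varepsilon_1=3\gamma^2/46$. $\square$

### 5.2 Bipartite, Split and Claw-Free Graphs

The graphs above have modularity $O(1/n)$. To obtain an additive gap we pass through multiway cuts, using a version of the gadget of Dahlhaus et al. [16].

We build a multigraph $M$ with three terminals $t_1,t_2,t_3$, whose indices are read modulo 3. The nodes of $F$ get type 1. Each edge $uv$ of $F$ is replaced by a cycle $u,a,b,v,a',b'$, with new nodes $a,a'$ of type 2 and $b,b'$ of type 3. For each such cycle and each node of type $i$ on it, we add two edges from that node to $t_i$ and two to $t_{i+1}$. Thus $M$ has $30\ell$ edges, each terminal has degree $8\ell$, and there are at most $6\ell$ other nodes, each of degree at most 18. Let $\operatorname{mc}(M)$ be the least number of edges cut by a partition that puts the terminals into three different parts.

**Lemma 10.** $\operatorname{mc}(M)=15\ell+\operatorname{uc}(F)$.

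We turn the terminals into heavy node sets $X_1,X_2,X_3$, which the second term of (2) keeps apart. A still heavier component $X_0$ increases $m$ so much that this term has almost no influence on the remaining nodes.

For claw-free graphs we also need the expander replacement of Papadimitriou and Yannakakis [17]. There is a constant $d$ such that, for every number of nodes, one can construct in polynomial time a loopless multigraph of maximum degree at most $d$ in which at least $4|S|$ edges leave every set $S$ of at most half the nodes. To obtain it, take the constant-degree edge expanders of [18, Lemma 2.1], delete loops, and repeat each edge a constant number of times. We fix the constants

$$\Delta=\max\{18,d+1\},\qquad D=9\Delta^2,\qquad L=\lceil2D^2/\gamma\rceil .$$

*The bipartite graph $G_b$.* Put $T=\ell^2$ and $N=T\ell$. Replace each edge of $M$ by $T$ paths of length two with new middle nodes. Attach $L^2N$ leaves to each terminal, and let $X_i$ consist of $t_i$ and its leaves. Add a disjoint star $X_0$ with $L^3N$ leaves.

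*The claw-free graph $G_c$.* Put $T=1$ and $N=\ell$. Replace each $t_i$ by an expander $Z_i$ on $L^2N$ nodes, and attach the $8\ell$ edges of $t_i$ to distinct nodes of $Z_i$. Then replace every node by a clique on $\Delta$ nodes, and attach its edges to distinct nodes of that clique. Let $X_i$ be the union of the cliques that come from $Z_i$. Add a disjoint clique $X_0$ with at least $L^3N$ and at most $2L^3N$ edges. The graph is simple. It is claw-free because every neighborhood consists of a clique and at most one further node.

In both graphs, with $R=V\setminus(X_0\cup X_1\cup X_2\cup X_3)$, counting degrees gives

$$\operatorname{vol}(R)\le DN,\qquad L^2N\le\operatorname{vol}(X_i)\le DL^2N\ \ (i=1,2,3),\qquad L^3N\le m\le DL^3N. \tag{4}$$

**Lemma 11.** *In both $G_b$ and $G_c$, an optimum clustering splits none of $X_0,\dots,X_3$. Among all clusterings in which these sets are contained in four different clusters, the least number of inter-cluster edges is $T\operatorname{mc}(M)$.*

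**Lemma 12.** *Let $\sigma=\frac1{4m}\sum_{i=0}^3\operatorname{vol}(X_i)^2$. In both $G_b$ and $G_c$,*
$$\sigma+T\operatorname{mc}(M)\ \le\ \min_{\mathcal C}\operatorname{cost}(\mathcal C)\ \le\ \sigma+T\operatorname{mc}(M)+\gamma N/2 .$$

Lemmas 10 to 12 are proved in Appendix B.

**Theorem 7.** *There is a constant $\varepsilon_2>0$ such that it is $\mathcal{NP}$-hard to distinguish $q^*(G)\ge K$ from $q^*(G)\le K-\varepsilon_2$, given $G$ and $K$, in each of the classes of bipartite graphs, claw-free graphs and split graphs.*

*Proof* For $G\in\{G_b,G_c\}$ put
$$K=1-\frac{\sigma+T(15\ell+c)+\gamma N/2}{m}.$$
If $\operatorname{uc}(F)\le c$, Lemmas 10 and 12 give $q^*(G)\ge K$. If $\operatorname{uc}(F)\ge c+\gamma\ell$, they give, together with (4),
$$q^*(G)\le K-\frac{\gamma N}{2m}\le K-\frac{\gamma}{2DL^3}.$$
This settles bipartite and claw-free graphs.

One side of $G_b$ consists of the nodes of $M$ and the center of $X_0$, at most $6\ell+4$ nodes in all. Turning this side into a clique produces a split graph. We add at most $50\ell^2$ edges to a graph with at least $\ell^3$ edges, so by Lemma 5 the maximum modularity changes by at most $250/\ell$. For large $\ell$, a gap of $\varepsilon_2=\gamma/(4DL^3)$ remains below the threshold $K-250/\ell$. $\square$

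## 6 Approximation Schemes

Both of our algorithms use a dynamic program on cographs, in the style of the MAX CUT algorithm of Bodlaender and Jansen [19]. Suppose that each node $v$ carries a vector $a_v\in\mathbb Z^r$, and write $a(C)=\sum_{v\in C}a_v$. The *profile* of a partition of $V$ into $k$ possibly empty classes $V_1,\dots,V_k$ is $(a(V_1),\dots,a(V_k))$.

**Lemma 13.** *Fix $k$ and $r$. Given a cograph and vectors $a_v\in\mathbb Z^r$ written in unary, one can compute in polynomial time all attainable profiles and, for each of them, a partition with that profile that has the most edges inside classes.*

The lemmas of this section are proved in Appendix C. Combining a dynamic program with Lemma 2 is the route that Meeks and Skerman [8] take for treewidth.

**Theorem 8.** *On cographs, $k$-MODULARITY is solvable in polynomial time for every fixed $k$, and maximizing modularity has an approximation scheme.*

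*Proof* Apply Lemma 13 with $a_v=\deg(v)$. A profile fixes the volumes in (1), so the best of the computed partitions attains $q_k(G)$. For the scheme, take $k=\lceil1/\varepsilon\rceil$ and use Lemma 2. $\square$

Now let $s\ge1$. The $(P_4+sP_1)$-free graphs include all $3P_1$-free graphs, so they have no comparable exact description. We show that, apart from a few edges, such a graph consists of a cograph and of edges whose end-nodes have a large product of degrees.

**Lemma 14.** *Let $G$ be $(P_4+sP_1)$-free, let $0<\varepsilon\le1$, and put $\mu=\varepsilon/(2s+4)$. In polynomial time one can partition $E$ into $E_0,E_1,E_2$ such that $(V,E_0)$ is a cograph, $\deg(u)\deg(v)\ge\mu m$ for all $uv\in E_1$, and $|E_2|\le\varepsilon m$.*

Degrees and volumes always refer to $G$. Let $e_j(C)$ count the edges of $E_j$ inside $C$. The condition on $E_1$ allows us to estimate $e_1(C)$ from a constant number of node sums. This is a degree-weighted low-rank approximation of the kind used for cut problems in [20,21].

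**Lemma 15.** *Fix $\varepsilon$ and $\mu$, and put $r=\lceil8/(\mu\varepsilon^2)\rceil$. In polynomial time one can compute vectors $a_v\in\mathbb Z^r$ with polynomially bounded entries and a rational quadratic form $\psi$ such that*
$$|2e_1(C)-\psi(a(C))|\le2\varepsilon\operatorname{vol}(C)\qquad\text{for all }C\subseteq V .$$

**Theorem 9.** *For every fixed $s$, maximizing modularity on $(P_4+sP_1)$-free graphs has an additive approximation scheme.*

*Proof* Apply Lemmas 14 and 15, and define
$$\tilde q(\mathcal C)=\sum_{C\in\mathcal C}\left[\frac{e_0(C)}m+\frac{\psi(a(C))}{2m}-\frac{\operatorname{vol}(C)^2}{4m^2}\right].$$
Omitting $E_2$ causes an error of at most $\varepsilon$. The volumes of the clusters sum to $2m$, so using $\psi$ causes an error of at most $2\varepsilon$. Hence $|q(\mathcal C)-\tilde q(\mathcal C)|\le3\varepsilon$ for every clustering.

Append $\deg(v)$ to $a_v$ as a further coordinate. The last two terms of $\tilde q$ then depend only on the profile. Lemma 13, applied to $(V,E_0)$ with $k=\lceil1/\varepsilon\rceil$, therefore finds a clustering that maximizes $\tilde q$ among those with at most $k$ clusters. Its modularity is at least $q_k(G)-6\varepsilon$, which is at least $q^*(G)-7\varepsilon$ by Lemma 2. Replacing $\varepsilon$ by $\varepsilon/7$ finishes the proof. $\square$

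## 7 The Classification

It remains to check that the preceding results cover every forbidden graph. The short argument is in Appendix C.

**Lemma 16.** *If $H$ is not an induced subgraph of any $P_4+sP_1$, then it has an induced $K_3$, claw, $C_4$, $C_5$ or $2P_2$. If $H$ is an induced subgraph of some $P_4+sP_1$ but not of $P_4$, then it has an induced $3P_1$.*

**Theorem 10.** *There is a constant $\varepsilon_0>0$ such that, for every graph $H$, the following holds for maximizing modularity on $H$-free graphs.*

1. *If $H$ is a proper induced subgraph of $P_4$, the problem is solvable in polynomial time.*
2. *If $H=P_4$, it is strongly $\mathcal{NP}$-hard and has an approximation scheme.*
3. *If $H$ is an induced subgraph of some $P_4+sP_1$ but not of $P_4$, it has an additive approximation scheme, and achieving the factor $1-\varepsilon_0$ is $\mathcal{NP}$-hard.*
4. *Otherwise, achieving the additive error $\varepsilon_0$ is $\mathcal{NP}$-hard.*

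*In cases 2 to 4, MODULARITY is strongly $\mathcal{NP}$-complete on $H$-free graphs.*

*Proof* Put $\varepsilon_0=\min\{\varepsilon_1,\varepsilon_2\}/2$. Note that if $H'$ is an induced subgraph of $H$, then every $H'$-free graph is $H$-free. Case 1 is Corollary 1, and case 2 follows from Theorems 3 and 8. In case 3 the scheme comes from Theorem 9, and hardness from Lemma 16 and Theorem 6. In case 4, Lemma 16 shows that the $H$-free graphs include all bipartite graphs, all claw-free graphs or all split graphs, so Theorem 7 applies. $\square$

### 7.1 Special Case: Two Clusters

With two clusters the boundary of tractability moves by exactly one graph, namely $P_4$. As in [1], we use the following $\mathcal{NP}$-complete problem [22] and make its nodes heavy in order to enforce balance.

**Problem 11 (CUBIC BISECTION)** *For a cubic graph $F$ and an integer $c$, decide whether the nodes of $F$ can be divided into equal halves with at most $c$ edges between them.*

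**Theorem 12.** *On $H$-free graphs, 2-MODULARITY is solvable in polynomial time if $H$ is an induced subgraph of $P_4$, and strongly $\mathcal{NP}$-complete otherwise.*

*Proof* The polynomial case is Theorem 8. Theorem 6 covers every $H$ with an induced $3P_1$, and in particular every $H$ with an induced claw. By Lemma 16 it remains to prove hardness for bipartite graphs and for split graphs.

Let $F$ be cubic with $\nu$ nodes, and assume $0\le c\le3\nu/2$. Put $T=2\nu^2$. Replace each edge of $F$ by $T$ paths of length two, and attach $8\nu^2T$ leaves to each node of $F$. This graph is bipartite. For the split version, also make the nodes of $F$ pairwise adjacent. In either version, every node of $F$ together with its leaves has the same volume $w\ge16\nu^2T$. The middle nodes have total volume $3\nu T\le w$, so $2m\le2\nu w$. Two clusters of volumes $m+\eta$ and $m-\eta$, with $\eta\ge0$, have
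$$\operatorname{cost}(\mathcal C)=\frac m2+\bar m(\mathcal C)+\frac{\eta^2}{2m}.$$
The case $\eta=m$ describes a single cluster.

Suppose that $F$ has a bisection with at most $c$ cut edges. Put leaves and the middle nodes of uncut edges with their neighbors, and share the middle nodes of each cut edge equally between the sides. As $F$ is cubic, both halves contain equally many edges of $F$, so $\eta=0$. The cost is at most $\kappa=m/2+cT+\nu^2/2$.

Suppose that $F$ has no such bisection, and take a best clustering with at most two clusters. By Lemma 4 all leaves are with their neighbors. If the nodes of $F$ are divided equally, then $\bar m(\mathcal C)\ge(c+1)T$. Otherwise, since $\nu$ is even, $2\eta\ge2w-3\nu T\ge w$, and
$$\frac{\eta^2}{2m}\ge\frac{w}{8\nu}\ge2\nu T\ge(c+1)T.$$
In both cases the cost exceeds $\kappa$. So $K=1-\kappa/m$ is the required threshold. $\square$

## 8 Conclusion

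Forbidding one induced subgraph makes modularity maximization polynomial only when the remaining graphs are disjoint unions of cliques or complete multipartite, unless $\mathcal P=\mathcal{NP}$. Among the hard cases we have determined exactly which admit a multiplicative approximation scheme and which admit an additive one. Hardness already appears on core-satellite graphs, and on no smaller hereditary class.

Our constant $\varepsilon_0$ is small, and we have not tried to approach the additive guarantee $0.3790$ of [6]. We also leave open which $H$-free classes admit a constant approximation factor, and which other hereditary classes are minimal for $\mathcal{NP}$-hardness.

## References

1. Brandes, U., Delling, D., Gaertler, M., Görke, R., Hoefer, M., Nikoloski, Z., Wagner, D.: On finding graph clusterings with maximum modularity. In: Proc. WG (2007). Journal version: On modularity clustering. *IEEE Trans. Knowl. Data Eng.* **20** (2008) 172–188
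2. Newman, M.E.J., Girvan, M.: Finding and evaluating community structure in networks. *Phys. Rev. E* **69** (2004) 026113
3. DasGupta, B., Desai, D.: On the complexity of Newman's community finding approach for biological and social networks. *J. Comput. Syst. Sci.* **79** (2013) 50–67
4. Dinh, T.N., Li, X., Thai, M.T.: Network clustering via maximizing modularity: approximation algorithms and theoretical limits. In: Proc. ICDM (2015). arXiv:1602.01016
5. Kawase, Y., Matsui, T., Miyauchi, A.: Additive approximation algorithms for modularity maximization. arXiv:1601.03316 (2016)
6. García-Soriano, D., Miyauchi, A.: Hermite brings a laptop: analyzing Frieze–Jerrum rounding yields improved approximations for clustering problems. arXiv:2609.35453 (2026)
7. Dinh, T.N., Thai, M.T.: Toward optimal community detection: from trees to general weighted networks. *Internet Math.* **11** (2015) 181–200
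8. Meeks, K., Skerman, F.: The parameterised complexity of computing the maximum modularity of a graph. *Algorithmica* **82** (2020). arXiv:1807.06965
9. Kern, W., Martin, B., Paulusma, D., Smith, S., van Leeuwen, E.J.: Disjoint paths and connected subgraphs for $H$-free graphs. arXiv:2105.06349 (2021)
10. Corneil, D.G., Perl, Y., Stewart, L.K.: A linear recognition algorithm for cographs. *SIAM J. Comput.* **14** (1985) 926–934
11. Estrada, E., Benzi, M.: Core-satellite graphs: clustering, assortativity and spectral properties. arXiv:1510.07954 (2015)
12. McDiarmid, C., Skerman, F.: Modularity of Erdős–Rényi random graphs. arXiv:1808.02243 (2018)
13. McDiarmid, C., Skerman, F.: On graphs with modularity zero or near-zero. *Electron. J. Combin.* **33**(3) (2026) P3.51
14. Garey, M.R., Johnson, D.S.: Computers and Intractability. W.H. Freeman (1979)
15. Berman, P., Karpinski, M.: On some tighter inapproximability results. In: Proc. ICALP (1999) 200–209
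16. Dahlhaus, E., Johnson, D.S., Papadimitriou, C.H., Seymour, P.D., Yannakakis, M.: The complexity of multiterminal cuts. *SIAM J. Comput.* **23** (1994) 864–894
17. Papadimitriou, C.H., Yannakakis, M.: Optimization, approximation, and complexity classes. *J. Comput. Syst. Sci.* **43** (1991) 425–440
18. Dinur, I.: The PCP theorem by gap amplification. *J. ACM* **54**(3) (2007)
19. Bodlaender, H.L., Jansen, K.: On the complexity of the maximum cut problem. *Nordic J. Comput.* **7** (2000) 14–31
20. Fernandez de la Vega, W., Karpinski, M., Kannan, R., Vempala, S.: Tensor decomposition and approximation schemes for constraint satisfaction problems. In: Proc. STOC (2005) 747–754
21. Oveis Gharan, S., Trevisan, L.: A new regularity lemma and faster approximation algorithms for low threshold rank graphs. *Theory of Computing* **11** (2015) 241–256
22. Bui, T.N., Chaudhuri, S., Leighton, F.T., Sipser, M.: Graph bisection algorithms with good average case behavior. *Combinatorica* **7** (1987) 171–191

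## A Proofs for Sections 3 and 4

*Proof [of Lemma 3]* Let $B_{xy}=A_{xy}-\deg(x)\deg(y)/(2m)$, where $(A_{xy})$ is the adjacency matrix. Then $2m\,q(\mathcal C)=\sum_{C}\sum_{x,y\in C}B_{xy}$. Let $u,v$ be the two nodes and $d$ their degree. Their closed neighborhood is a clique, so $2m\ge d(d+1)$ and $B_{uv}>0$. Moreover $B_{uw}=B_{vw}$ for all other nodes $w$.

Suppose that $u\in C$ and $v\in C'\ne C$. Put $\beta=\sum_{w\in C\setminus\{u\}}B_{uw}$ and $\beta'=\sum_{w\in C'\setminus\{v\}}B_{uw}$. Moving $u$ to $C'$ changes $m\,q$ by $B_{uv}+\beta'-\beta$. Moving $v$ to $C$ instead changes it by $B_{uv}+\beta-\beta'$. One of these changes is positive. $\square$

*Proof [of Lemma 4]* No cluster other than the receiving one grows. The squared volume of that cluster increases by
$$\operatorname{vol}(Y)\big(2\operatorname{vol}(C')-\operatorname{vol}(Y)\big)<2\operatorname{vol}(C')\operatorname{vol}(Y).$$
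For a node of degree one, the second term of (2) thus grows by less than 1, while the first term drops by 1. $\square$

*Proof [of Lemma 5]* Put $\lambda=r/(m+r)$. The fraction of edges inside clusters changes by at most $\lambda$. The probability vector $x=(\operatorname{vol}(C)/2m)_C$ becomes $(1-\lambda)x+\lambda x'$ for another probability vector $x'$. It moves by at most $2\lambda$ in the $1$-norm, so the sum of its squared entries changes by at most $4\lambda$. $\square$

*Proof [of Lemma 6]* The cluster $C$ has $3ph+\delta$ satellite nodes, and core nodes have degree $n-1$. Hence
$$\begin{aligned}
2e(C)&=h(h-1)+2h(3ph+\delta)+\bar fh+\varphi=(6p+1)h^2+2h\delta+(\bar f-1)h+\varphi,\\
\operatorname{vol}(C)&=h(n-1)+N(3ph+\delta)+\bar fh+\varphi=hW+N\delta+\varphi .
\end{aligned}$$
Since $2m=NW$, the contribution of $C$ to $2mN\,q(\mathcal C)$ is
$$\begin{aligned}
2Ne(C)-\frac{\operatorname{vol}(C)^2}{W}
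&=N(\bar f-1)h+N\varphi-(\bar f-1)h^2-2h\varphi-\frac{(N\delta+\varphi)^2}{W}\\
&=(N-1)(\bar f-1)h+(N-2)\varphi-\pi(C).
\end{aligned}$$
Over all clusters, the values $h$ sum to $N$ and the values $\varphi$ sum to zero. $\square$

*Proof [of Lemma 7]* Recall that $X\ge10$, $p=2X^4$ and $N=p^4$. Since the $x_i$ sum to zero,
$$\bar f=3p(p-1)+\xi,\qquad\text{where}\quad \xi=\frac1N\sum_{i=1}^{3N}x_i^2\in[0,3X^2].$$
In particular $\bar f\le3p^2$ and $6pN\le W\le7pN$.

A perfect cluster has $3p$ satellite nodes. As $2(p+X)<3p<4(p-X)$, it has exactly three satellites, and their numbers sum to zero. Consequently $\varphi=\sum_{i\in I}x_i^2-\xi$, so $|\varphi|\le3X^2$ and
$$0\le\pi(C)=\frac{\varphi^2}{W}\le\frac{9X^4}{6pN}=\frac3{4N}.$$

Now let $C$ be imperfect. From $f_i=(p-1)(p+x_i)+x_i(p+x_i)$ we obtain
$$\varphi=(p-1)\delta+\sum_{i\in I}x_i(p+x_i)-\xi h,$$
and therefore
$$|\varphi|\le(p-1)|\delta|+X(3ph+|\delta|)+3X^2h\le2p|\delta|+4pXh. \tag{5}$$

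Suppose first that $h>|\delta|$. Then $h\ge2$, because $C$ is imperfect. By (5),
$$(\bar f-1)h+2\varphi\ge(3p^2-3p-1-8pX-4p)\,h\ge1 .$$
The last term of (3) is non-negative, so $\pi(C)\ge1$.

Suppose next that $h\le|\delta|$. Then $\delta\neq0$, because $C$ is non-empty, and so $|h-1|\le|\delta|$. By (5) we have $|\varphi|\le p^2|\delta|$. Thus the first term of (3) has absolute value at most $5p^2\delta^2$, and $|N\delta+\varphi|\ge N|\delta|/2$. It follows that
$$\pi(C)\ge\left(\frac{N^2}{4W}-5p^2\right)\delta^2\ge\left(\frac{p^3}{28}-5p^2\right)\delta^2\ge1 . \qquad\square$$

## B Proofs for Section 5

*Proof [of Lemma 8]* The gadget that replaces $uv$, including $u$ and $v$, is a connected bipartite graph with $u$ and $v$ in opposite classes. If $u$ and $v$ are on different sides, all its edges can be cut. If they are on the same side, at least one edge is uncut, and we can arrange that this is only $bv$. In both cases the arrangement puts three new nodes on each side.

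Each copy of $F$ therefore accounts for at least $\operatorname{uc}(F)$ uncut edges. For equality, use an optimum bipartition on one copy and its reverse on the other, extend it to the gadgets as above, and cut the additional copies of $K_{3,3}$ completely. The two sides have equal size. $\square$

*Proof [of Lemma 9]* Consider clusters of sizes $x_1n\ge x_2n\ge\cdots$, with $x_2=0$ if there is only one. Let $un$ edges of $F'$ lie inside clusters. Since $G$ is $(n-4)$-regular, (1) becomes
$$(n-4)\,q(\mathcal C)=4\sum_ix_i^2-1-2u .$$
This proves the first statement.

Put $z=1-x_1-x_2$, $y=x_1-1/2$ and $t=u+z$. Start with the two largest clusters as sides and insert the other nodes one by one. Each can be put on a side where it has at most one $F'$-neighbor so far. Hence $\operatorname{uc}(F')\le tn$, so $t\ge\tau$. Furthermore
$$\sum_ix_i^2\le x_1^2+x_2(1-x_1)=\frac{1-z}2+(x_1-x_2)y,$$
which gives
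$$(n-4)\,q(\mathcal C)\le1-2t+4(x_1-x_2)y .$$
If $y\le0$, we are done.

Let $y>0$. The $F'$-degrees in the largest cluster sum to $3x_1n$, and at most $3(1-x_1)n$ edges of $F'$ leave it. So $u\ge3y$. It follows that $y\le t/3$ and $x_1-x_2=2y+z\le\min\{1,t\}$. Thus $(n-4)\,q(\mathcal C)\le1-g(t)$, where $g(t)=2t-\frac43t\min\{1,t\}$. The function $g$ increases on $[0,1/2]$ and satisfies $g(t)\ge g(1/2)=2/3$ for $t\ge1/2$. Hence $g(t)\ge g(\tau)=2\tau-\frac43\tau^2$. $\square$

*Proof [of Lemma 10]* A node of type $i$ that lies on $j$ of the cycles has $2j$ cycle edges and $2j$ edges to each of $t_i$ and $t_{i+1}$. If it is with neither terminal, moving it to the part of $t_i$ does not enlarge the cut. We may thus assume that each node of type $i$ is either *down*, that is, with $t_i$, or *up*, that is, with $t_{i+1}$. Exactly $12\ell$ edges at terminals are then cut.

A cycle edge from a node of type $i$ to a node of type $i+1$ is uncut exactly when the first is up and the second is down. So at most three edges of a cycle are uncut, and three only if the states alternate. This can be arranged if and only if $u$ and $v$ have different states. If both are up, making $a$ and $a'$ down leaves two edges uncut. If both are down, making $b$ and $b'$ up does the same.

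The cycle of $uv$ thus contributes at best three cut edges if the states of $u$ and $v$ differ, and four otherwise. Minimizing over the states of the nodes of $F$ gives $12\ell+3\ell+\operatorname{uc}(F)$. $\square$

*Proof [of Lemma 11]* In $G_b$ the first claim follows from Lemma 4. For the second, note that the $T$ paths replacing an edge of $M$ contain at least $T$ inter-cluster edges if the ends of that edge are separated. Putting each middle node with one of its neighbors attains this bound and cuts nothing on the other paths.

Now consider $G_c$. Suppose that a clustering splits one of the cliques of size $\Delta$. Choose a largest part of the clique, let $Y$ be the union of the other parts, and move $Y$ into the cluster of the chosen part. Each of the other parts $S$ has at most $\Delta/2$ nodes, so at least $4|S|$ clique edges leave it. Hence at least $2|Y|$ edges cease to be inter-cluster edges. Each node has at most one neighbor outside the clique, so at most $|Y|$ edges become inter-cluster edges. The move therefore lowers $\bar m$ by at least $|Y|$.

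If the sets $X_i$ are contained in four different clusters, such moves preserve this property. So the minimum in the second claim is attained without split cliques, and it equals $\operatorname{mc}(M)$.

For the first claim, take an optimum clustering. By Lemmas 1 and 3, the set $X_0$ is one of its clusters. The rest of the graph has volume at most $(3L^2+6)\Delta^2N\le DL^2N$. If a clique is split, perform the move above. Since $\operatorname{vol}(Y)\le\Delta^2|Y|$, Lemma 4 shows that the second term of (2) grows by less than
$$\frac{DL^2N\cdot\Delta^2|Y|}{2L^3N}\le\frac{D^2}{2L}\,|Y|<|Y|. \tag{6}$$
The cost decreases, a contradiction. So no clique is split, and the clustering induces a partition of each expander $Z_i$.

If this partition has several parts, perform the same move with the nodes of $Z_i$, each of which stands for a whole clique. Let $Y\subseteq Z_i$ be the set moved. By expansion, at least $2|Y|$ edges cease to be inter-cluster edges. Each node of $Z_i$ has at most one edge leaving $Z_i$, so $\bar m$ again drops by at least $|Y|$. The volume moved is at most $\Delta^2|Y|$, and (6) gives a contradiction once more. $\square$

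*Proof [of Lemma 12]* An optimum clustering splits no $X_i$, so the second term of (2) is at least $\sigma$. By Lemma 1, the component $X_0$ is a cluster by itself. If $X_1,X_2,X_3$ lie in different clusters, the lower bound follows from Lemma 11. If two of them share a cluster, then by (4) the cost is at least
$$\sigma+\frac{2(L^2N)^2}{4DL^3N}=\sigma+\frac{LN}{2D}\ge\sigma+30N\ge\sigma+T\operatorname{mc}(M).$$

For the upper bound, take a clustering that separates the four sets and has $T\operatorname{mc}(M)$ inter-cluster edges. Move every node of $R$ that is with none of $X_1,X_2,X_3$ into the cluster of $X_1$. Since $X_0$ is a component, this creates no inter-cluster edge. By (4), the second term of (2) now exceeds $\sigma$ by at most
$$\frac{2DL^2N\operatorname{vol}(R)+\operatorname{vol}(R)^2}{4m}\le\frac{3D^2L^2N^2}{4L^3N}\le\frac{D^2N}{L}\le\frac{\gamma N}2 . \qquad\square$$

## C Proofs for Sections 6 and 7

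*Proof [of Lemma 13]* Append a coordinate 1 to each $a_v$, so that profiles also record the sizes of the classes. If the entries have absolute value at most $U\ge1$, there are at most $(2nU+1)^{k(r+1)}$ extended profiles.

Follow a construction of the cograph by binary unions and joins. For each intermediate graph, store a best partition for every attainable extended profile. A single node has $k$ partitions. When two graphs are combined, their profiles add and so do their numbers of edges inside classes. A join contributes $\sum_j n_jn'_j$ further edges, where $n_j$ and $n'_j$ are the class sizes on the two sides. This number depends only on the two extended profiles, so it suffices to try all pairs of stored partitions. At the end, maximize over the appended coordinates. $\square$

*Proof [of Lemma 14]* If $G$ is a cograph, take $E_0=E$. Otherwise order the nodes as $v_1,\dots,v_n$ by non-decreasing degree. Let $j$ be the least index such that $\{v_1,\dots,v_j\}$ contains an induced $P_4$. Call this path $Q$, and put $\theta=\deg(v_j)$.

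Let $E_0$ consist of the edges inside $\{v_1,\dots,v_{j-1}\}$. Then $(V,E_0)$ is a cograph, and every other edge has an end-node of degree at least $\theta$. Put such an edge $uv$ into $E_1$ if $\deg(u)\deg(v)\ge\mu m$, and into $E_2$ otherwise.

Charge each edge of $E_2$ to an end-node $u$ of smaller degree. Such a node receives at most $\deg(u)$ charges and satisfies
$$\deg(u)<\frac{\mu m}{\theta}\qquad\text{and}\qquad\deg(u)<\rho:=\sqrt{\mu m}.$$
Let $Y$ be the set of nodes with a neighbor in $Q$. It includes $Q$, and $|Y|\le4\theta$. So the nodes of $Y$ receive at most $4\mu m$ charges.

The set $V\setminus Y$ has no $s$ independent nodes, since these would form an induced $P_4+sP_1$ with $Q$. Choose a maximal independent set among the charged nodes of $V\setminus Y$. It has fewer than $s$ members and dominates all those nodes, so there are at most $s(\rho+1)$ of them. If there are any, then $\rho>1$, and they receive at most $s(\rho+1)\rho\le2s\mu m$ charges. Altogether $|E_2|\le(2s+4)\mu m=\varepsilon m$. $\square$

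*Proof [of Lemma 15]* Let $\hat A$ be the symmetric matrix with entry $(\deg(u)\deg(v))^{-1/2}$ for $uv\in E_1$ and entry 0 elsewhere. It is non-negative and entrywise at most the normalized adjacency matrix of $G$, so its eigenvalues lie in $[-1,1]$. The sum of its squared entries is at most $2m/(\mu m)=2/\mu$. Hence at most $r$ eigenvalues have absolute value $\varepsilon/2$ or more.

Compute a numerical spectral decomposition of $\hat A$ to sufficiently small inverse-polynomial error, and keep the terms whose computed eigenvalue exceeds $3\varepsilon/4$ in absolute value. After padding with zero vectors, this gives in polynomial time signs $\sigma_i\in\{\pm1\}$ and vectors $w_i$ of norm at most 2 such that
$$\Big\|\hat A-\sum_{i=1}^r\sigma_iw_iw_i^{\mathsf T}\Big\|\le\varepsilon$$
in spectral norm.

For non-empty $C\subseteq V$, let $z$ have entries $\sqrt{\deg(v)}$ on $C$ and 0 elsewhere. Then $\|z\|^2=\operatorname{vol}(C)$ and $z^{\mathsf T}\hat Az=2e_1(C)$. Put $y_i(v)=\sqrt{\deg(v)}\,w_i(v)$ and $y_i(C)=\sum_{v\in C}y_i(v)=w_i^{\mathsf T}z$. We obtain
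$$\Big|2e_1(C)-\sum_i\sigma_i\,y_i(C)^2\Big|\le\varepsilon\operatorname{vol}(C),\qquad|y_i(C)|\le2\sqrt{\operatorname{vol}(C)} .$$

Let $\Gamma=\lceil5rn/\varepsilon\rceil$, and let the $i$th entry of $a_v$ be an integer within distance 1 of $\Gamma y_i(v)$. These entries are polynomially bounded. Define $\psi(x)=\Gamma^{-2}\sum_i\sigma_ix_i^2$. The $i$th entry of $a(C)/\Gamma$ differs from $y_i(C)$ by at most $n/\Gamma\le1$. As $\operatorname{vol}(C)\ge1$, their squares differ by at most
$$\frac n\Gamma\Big(4\sqrt{\operatorname{vol}(C)}+1\Big)\le\frac{\varepsilon}{r}\operatorname{vol}(C).$$
Summing over $i$ gives the claim. For empty $C$ both sides vanish. $\square$

*Proof [of Lemma 16]* Suppose that $H$ has no induced $K_3$, claw, $C_4$, $C_5$ or $2P_2$. An induced cycle of length at least six contains an induced $2P_2$, so $H$ is a forest. Having no claw, it is a disjoint union of paths. Having no $2P_2$, it has at most one component with an edge, and that component has at most four nodes. So $H$ is an induced subgraph of some $P_4+sP_1$.

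For the second statement, write $H=P_j+iP_1$ with $1\le j\le4$ and $i\ge0$. If $H$ has no induced $3P_1$, then $\lceil j/2\rceil+i\le2$. This leaves $P_1$, $2P_1$, $P_2$, $P_2+P_1$, $P_3$ and $P_4$, all of which are induced subgraphs of $P_4$. $\square$
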